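\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HX}{{\mathcal{H}_\X}}
\newcommand{\HY}{{\mathcal{H}_\Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries A Short Consistency Proof\\ for Regularized Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

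\begin{abstract}
\noindent We give a short proof that the structured prediction estimator of Ciliberto, Rudi and Rosasco is universally consistent and, in the well-specified case, has excess risk of order $n^{-1/4}$ with high probability. Both results follow from one deterministic inequality, obtained by testing the normal equation of ridge regression on a single function, and from Hoeffding's inequality for a single empirical mean. The proof uses no resolvent estimates, no spectral theory and no population version of the estimator. The hypotheses are unchanged, and the confidence factor improves from $\tau^2$ to $\tau^{3/4}$.
\end{abstract}

\section{Introduction}

Rankings, graphs, histograms and points on a manifold are common outputs of learning problems, and none of them forms a linear space. Ciliberto, Rudi and Rosasco \cite{crr16} showed that a wide range of such problems can still be solved by kernel ridge regression followed by a decoding step. Their main result is that this estimator is almost surely consistent for every distribution, with a companion finite sample bound \cite[Thms.~4 and~5]{crr16}. Most of the work lies in analyzing ridge regression with infinite dimensional outputs, which is done in \cite{crr16}, and later in \cite{crr20}, by perturbation theory for covariance operators. Shorter analyses of ridge regression exist \cite{park,mourtada}, but they give either a slower rate or bounds in expectation only.

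In this paper we prove both theorems at full strength by one elementary argument. We compare the ridge estimator with an arbitrary function of the hypothesis space, in a norm where the sampling error has been added to the regularization parameter. A three-line computation then gives an oracle inequality valid for every sample. Taking the comparison function close to the regression function gives consistency, and taking it equal to the regression function gives the rate. No lemma of \cite{crr16} is assumed, and we also prove the one concentration inequality that we need.

Sec.~\ref{sec:estimator} recalls the estimator and explains the idea. Sec.~\ref{sec:surrogate} states the deterministic results and Sec.~\ref{sec:analysis} their statistical consequences. Sec.~\ref{sec:previous} compares the argument with earlier ones and credits its ingredients, and Sec.~\ref{sec:conclusions} concludes. Complete proofs are in the Appendix.

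\section{A Regularized Estimator for Structured Prediction}\label{sec:estimator}

Let $\rho$ be a probability distribution on $\X\times\Y$ and let $\Delta:\Y\times\Y\to\R$ be a loss. The risk of a measurable $f:\X\to\Y$ and the best possible risk are
\[
\E(f)=\int_{\X\times\Y}\Delta(f(x),y)\,d\rho(x,y),\qquad \E^*=\inf_f\E(f).
\]

\paragraph{The Algorithm.} Given examples $(x_i,y_i)_{i=1}^n$, a reproducing kernel $k$ on $\X$ and $\la>0$, the estimator of \cite{crr16} is
\begin{equation}\label{eq:alg}
\hat f(x)\in\argmin_{y\in\Y}\ \sum_{i=1}^n\alpha_i(x)\,\Delta(y,y_i),\qquad \alpha(x)=(\K+n\la I)^{-1}\K_x,\tag{Alg.~1}
\end{equation}
where $\K_{ij}=k(x_i,x_j)$ and $(\K_x)_i=k(x,x_i)$. Ties may be broken in any way that makes $\hat f$ measurable.

\paragraph{Intuition.} The weights $\alpha_i$ are those of ridge regression, which is characterized by a linear equation involving averages over the sample. The usual analysis solves this equation and studies how the solution moves when averages are replaced by expectations. We make the replacement in the equation itself. The resulting error is at most a number $\eps$ times a product of kernel norms, so it has the same form as the term contributed by the penalty. The two can therefore be handled together, as one penalty of size $\la+\eps$. For independent examples, $\eps$ is of order $n^{-1/2}$.

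\paragraph{Notation and Assumptions.} Throughout, $\X$ is a Polish space, $\Y$ is a nonempty compact metric space and $\rho$ is a Borel measure with marginal $\rho_\X$. The kernel $k$ is continuous, with $k(x,x)\le\kappa^2$ for some $\kappa>0$. These conditions hold in both theorems of \cite{crr16}. We write $\HX$ for the reproducing kernel Hilbert space of $k$, and $\varphi(x)=k(x,\cdot)$. All Hilbert spaces are real.

\section{Surrogate Framework and Oracle Inequality}\label{sec:surrogate}

Nothing in this section is random: the examples are arbitrary points of $\X\times\Y$. The following condition, taken from \cite{crr16}, is in force in the rest of the paper.

\begin{assumption}\label{asm}
The loss factors as $\Delta(y,y')=\ip{\psi(y)}{V\psi(y')}_\HY$, where $\psi$ is a continuous map from $\Y$ to a separable Hilbert space $\HY$ and $V$ is a bounded linear operator on $\HY$.
\end{assumption}

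\noindent We set $Q=\max_y\|\psi(y)\|_\HY$ and $c_\Delta=Q\|V\|$.

\paragraph{The Least Squares Surrogate.} For functions $u,v:\X\times\Y\to\HY$ let
\[
\ip uv_\rho=\int\ip{u(x,y)}{v(x,y)}_\HY\,d\rho(x,y),\qquad
\ip uv_n=\frac1n\sum_{i=1}^n\ip{u(x_i,y_i)}{v(x_i,y_i)}_\HY,
\]
with seminorms $\|\cdot\|_\rho$ and $\|\cdot\|_n$. We use the same notation for functions of $x$ alone, and for $\psi$, which depends on $y$ alone. The surrogate risk of $g:\X\to\HY$ is $\mathcal R(g)=\|g-\psi\|_\rho^2$.

Let $g^*$ be the orthogonal projection of $\psi$ onto the closed subspace $L^2(\rho_\X;\HY)$ of $L^2(\rho;\HY)$. For all $g$ in this subspace,
\begin{equation}\label{eq:proj}
\ip{\psi}{g}_\rho=\ip{g^*}{g}_\rho\qquad\text{and}\qquad \mathcal R(g)-\mathcal R(g^*)=\|g-g^*\|_\rho^2 .
\end{equation}
Thus $g^*$ is the minimizer of $\mathcal R$, unique up to null sets. We say that a measurable $f:\X\to\Y$ \emph{decodes} $g$ if $f(x)$ minimizes $y\mapsto\ip{\psi(y)}{Vg(x)}_\HY$ for every $x$.

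\begin{theorem}[Comparison Inequality]\label{thm:comparison}
If $g:\X\to\HY$ is measurable and $f$ decodes $g$, then $\E(f)-\E^*\le 2c_\Delta\|g-g^*\|_\rho$.
\end{theorem}

In particular, any $f^*$ that decodes $g^*$ satisfies $\E(f^*)=\E^*$. In view of Eq.~\eqref{eq:proj}, Thm.~\ref{thm:comparison} thus gives both parts of \cite[Thm.~2]{crr16}, with the same constant.

\paragraph{The Normal Equation.} Let $\G$ be the Hilbert space of functions $g(x)=G\varphi(x)$, where $G:\HX\to\HY$ is a Hilbert--Schmidt operator, with norm $\|g\|_\G=\|G\|_\HS$. This is the hypothesis space of \cite{crr16} (see the Appendix). The next lemma contains all that we use about \ref{eq:alg}.

\begin{lemma}\label{lem:normal}
The function $\hat g(x)=\sum_{i=1}^n\alpha_i(x)\psi(y_i)$ belongs to $\G$, is decoded by $\hat f$, and satisfies
\begin{equation}\label{eq:normal}
\ip{\psi-\hat g}{u}_n=\la\ip{\hat g}{u}_\G\qquad\text{for all }u\in\G .
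\end{equation}
\end{lemma}

\paragraph{The Sampling Error.} We measure the quality of the sample by the single number
\[
\eps=\Big\|\frac1n\sum_{i=1}^n\zeta(x_i,y_i)-\int\zeta\,d\rho\,\Big\|_\HS,\qquad
\zeta(x,y)=\big(\varphi(x),\psi(y)\big)\otimes\varphi(x).
\]
Here $c\otimes h$ denotes the rank one operator $h'\mapsto\ip{h}{h'}\,c$, so that $\zeta(x,y)$ maps $\HX$ to $\HX\oplus\HY$.

\begin{lemma}\label{lem:sampling}
For all $g,u\in\G$ and $t\in\R$,
\[
\big|\ip{t\psi+g}{u}_n-\ip{t\psi+g}{u}_\rho\big|\le\eps\,\big(|t|+\|g\|_\G\big)\,\|u\|_\G .
\]
\end{lemma}

Testing Eq.~\eqref{eq:normal} on $u=\hat g-g$ and applying Lemma~\ref{lem:sampling} gives the central estimate of the paper.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
For every sample, every $\la>0$ and every $g\in\G$,
\[
\|\hat g-g^*\|_\rho\le\Big(2+\frac\eps\la\Big)\Big(\|g-g^*\|_\rho+\sqrt{\la+\eps}\,\big(1+\|g\|_\G\big)\Big).
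\]
\end{theorem}

Thm.~\ref{thm:oracle} does not require $\eps\le\la$. This matters for $\la=n^{-1/2}$, where that condition can fail with probability bounded away from zero. It does not require $g^*\in\G$ either, which is why it serves for both results of the next section.

\section{Statistical Analysis}\label{sec:analysis}

From now on the examples are drawn independently from $\rho$, and a subscript $n$ indicates the sample size. Probability enters only through Hoeffding's inequality in a Hilbert space, a special case of \cite[Thm.~3.5]{pinelis} that we prove in the Appendix.

\begin{lemma}\label{lem:hoeffding}
Let $b,r>0$ and let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_i\|\le b$. Then $\mathbb P\big(\|\frac1n\sum_i\xi_i\|>r\big)\le2e^{-nr^2/(2b^2)}$.
\end{lemma}

Since $\|\zeta(x,y)\|_\HS\le\kappa(\kappa+Q)$, the lemma applied to $\xi_i=\zeta(x_i,y_i)-\int\zeta\,d\rho$ gives
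\begin{equation}\label{eq:tail}
\mathbb P(\eps_n>r)\le2e^{-nr^2/(2b^2)},\qquad b=2\kappa(\kappa+Q).
\end{equation}

Recall that a continuous kernel on a compact space $\X$ is \emph{universal} if $\HX$ is dense in $C(\X)$ for the uniform norm. Our first consequence of Thm.~\ref{thm:oracle} is \cite[Thm.~4]{crr16}.

\begin{theorem}[Universal Consistency]\label{thm:universal}
Under Assumption~\ref{asm}, suppose that $\X$ and $\Y$ are compact and that $k$ is continuous and universal. Let $\hat f_n$ be given by \ref{eq:alg} with $\la_n=n^{-1/4}$. Then, for every $\rho$,
\[
\lim_{n\to\infty}\E(\hat f_n)=\E^*\qquad\text{almost surely.}
\]
\end{theorem}

When $g^*\in\G$ we can use it as the comparison function, and we obtain a slightly stronger form of \cite[Thm.~5]{crr16}.

\begin{theorem}[Generalization Bound]\label{thm:rate}
Under Assumption~\ref{asm}, suppose that $\Y$ is compact, that $k$ is bounded and continuous, and that the minimizer $g^*$ of $\mathcal R$ can be chosen in $\G$. Let $\hat f_n$ be given by \ref{eq:alg} with $\la=n^{-1/2}$. For all $n\ge1$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,
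\begin{equation}\label{eq:rate}
\E(\hat f_n)-\E^*\le 2c_\Delta\big(1+\|g^*\|_\G\big)\big(2+b\sqrt{2\tau}\big)^{3/2}\,n^{-1/4}.
\end{equation}
In particular, $\E(\hat f_n)-\E^*\le c\,\tau^2n^{-1/4}$ with probability at least $1-8e^{-\tau}$, where $c$ is independent of $n$ and $\tau$.
\end{theorem}

\begin{remark}[Other Regularization Parameters]
Thm.~\ref{thm:oracle} holds for all $\la$ at once. Hence Thm.~\ref{thm:universal} extends to any positive sequence $\la_n\to0$ with $\la_n\ge\sqrt{(\log n)/n}$, even one chosen from the data. Indeed, for $r=2b\sqrt{(\log n)/n}$ the bound in Eq.~\eqref{eq:tail} is $2n^{-2}$. So almost surely $\eps_n\le2b\la_n$ for all large $n$, and the proof only needs $\eps_n/\la_n$ to stay bounded.
\end{remark}

\section{Connection with Previous Work}\label{sec:previous}

The estimator, Assumption~\ref{asm}, the reduction to least squares and Thms.~\ref{thm:comparison}, \ref{thm:universal} and~\ref{thm:rate} are due to \cite{crr16}, apart from the dependence on $\tau$ in Eq.~\eqref{eq:rate}. Our contribution is the route through Thm.~\ref{thm:oracle}.

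\paragraph{Integral Operator Proofs.} Following \cite{caponnetto}, the proof in \cite{crr16} expresses $\hat g$ through the resolvent of the empirical covariance and splits the error into three terms. These are bounded by resolvent estimates and two concentration bounds. Two operator-theoretic functions of $\la$ remain, and they are estimated separately for each theorem. For consistency, this last step diagonalizes the integral operator of $k$ and shows that its eigenfunctions are complete. In our proof, one use of the normal equation replaces the splitting and the resolvent estimates. Because $g$ is free in Thm.~\ref{thm:oracle}, the approximation step is only the density of $\G$.

Later work extends the operator method to other spectral filters \cite{crr20} and to optimal rates under source and capacity conditions \cite{li}. Those results go beyond \cite{crr16}, and we do not recover them.

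\paragraph{Short Analyses of Ridge Regression.} The shortest earlier route to consistency that we know is that of Smale and Zhou \cite[Thm.~1]{smale}, carried out for Hilbert-valued outputs by Park and Muandet \cite{park}. It introduces the population ridge solution $g_\la$ and bounds $\|\hat g-g_\la\|_\G$ by a multiple of $1/(\la\sqrt n)$. For $g^*\in\G$, the resulting bound on $\|\hat g-g^*\|_\rho$ has order $\sqrt\la+1/(\la\sqrt n)$. This is at best $n^{-1/6}$ and does not tend to zero at $\la=n^{-1/2}$, so Thm.~\ref{thm:rate} requires a further argument on that route.

Mourtada and Rosasco \cite{mourtada} obtain sharp bounds from exchangeability, the Sherman--Morrison identity and operator convexity. Their bounds hold in expectation for a well-specified model, whereas the theorems above require almost sure convergence for every $\rho$ and exponential tails.

\paragraph{Origin of the Ingredients.} Testing a discretized equation on the difference between its solution and an arbitrary element is the method of Strang's first lemma for finite elements \cite[Thm.~4.1.1]{ciarlet}. It is also close to the basic inequality of penalized least squares \cite{geer}. The division into a deterministic estimate and concentration in a Hilbert space appears in \cite{devito}. An operator form of the bound $\|u\|_\rho^2\le\|u\|_n^2+\eps\|u\|_\G^2$ is used in \cite[Lemma~18]{crr16}. Our proof of Thm.~\ref{thm:comparison} is the familiar argument for plug-in classifiers. The use of the hyperbolic cosine for Lemma~\ref{lem:hoeffding} follows \cite{pinelis}, and we claim no novelty for that lemma or its proof.

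\section{Conclusions and Future Work}\label{sec:conclusions}

The consistency theorem and the generalization bound of \cite{crr16} are two instances of one deterministic inequality, in which the sample appears only through the number $\eps$. This number is typically of order $n^{-1/2}$ even when the problem has small effective dimension, which limits the rate that the argument can give. It would be interesting to know whether a localized version of $\eps$ leads to an equally short proof of the faster rates in \cite{crr20,li}.

{\small
\begin{thebibliography}{99}
\bibitem{crr16} C.~Ciliberto, A.~Rudi and L.~Rosasco. A consistent regularization approach for structured prediction. arXiv:1605.07588, 2016. Also in \emph{Advances in Neural Information Processing Systems 29}, 4412--4420.
\bibitem{crr20} C.~Ciliberto, L.~Rosasco and A.~Rudi. A general framework for consistent structured prediction with implicit loss embeddings. \emph{J. Mach. Learn. Res.}, 21:1--67, 2020.
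\bibitem{park} J.~Park and K.~Muandet. Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973, 2020.
\bibitem{mourtada} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.
\bibitem{caponnetto} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7(3):331--368, 2007.
\bibitem{li} Z.~Li, D.~Meunier, M.~Mollenhauer and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{smale} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26(2):153--172, 2007.
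\bibitem{ciarlet} P.~G.~Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.
\bibitem{geer} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{devito} E.~De~Vito, L.~Rosasco, A.~Caponnetto, U.~De~Giovannini and F.~Odone. Learning from examples as an inverse problem. \emph{J. Mach. Learn. Res.}, 6:883--904, 2005.
\bibitem{aliprantis} C.~D.~Aliprantis and K.~C.~Border. \emph{Infinite Dimensional Analysis}. Springer, third edition, 2006.
\end{thebibliography}
}

\appendix
\section*{Appendix}

Part~\ref{app:det} proves the deterministic statements of Sec.~\ref{sec:surrogate}, and Part~\ref{app:prob} proves the probabilistic statements of Sec.~\ref{sec:analysis}.

\section*{Mathematical Setting}

\paragraph{The Space $\G$.} We use two elementary properties of Hilbert--Schmidt operators:
\[
\ip{c\otimes h}{U}_\HS=\ip{c}{Uh},\qquad \|AU\|_\HS\le\|A\|\,\|U\|_\HS .
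\]
The vectors $\varphi(x)$ span a dense subspace of $\HX$, so a function in $\G$ determines its operator. The function $k(x,\cdot)c$ has operator $c\otimes\varphi(x)$, and therefore
\begin{equation}\label{eq:reproducing}
\ip{k(x,\cdot)c}{u}_\G=\ip{c}{u(x)}_\HY\qquad\text{for all }u\in\G .
\end{equation}
Thus $\G$ is the vector-valued reproducing kernel Hilbert space with kernel $k(x,x')I_\HY$, as in \cite{crr16}.

\paragraph{Measurability.} Since $k$ is bounded and continuous, so are $\varphi$, $\zeta$ and the elements of $\G$, and $\HX$ is separable. Hence all the integrals we take of them are defined. Measurable decodings exist by the measurable maximum theorem \cite[Thm.~18.19]{aliprantis}: if $J:\HY\times\Y\to\R$ is continuous and $\Y$ is compact metric, there is a Borel map $d:\HY\to\Y$ such that $d(h)$ minimizes $J(h,\cdot)$ for every $h$. This fact serves only to show that $\hat f$ and $f^*$ exist, and it enters none of the estimates.

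\section{Comparison Inequality and Oracle Inequality}\label{app:det}

\begin{proof}[Proof of Thm.~\ref{thm:comparison}]
We may assume $\|g-g^*\|_\rho<\infty$. Let $f':\X\to\Y$ be measurable and put $w(x)=V^*\big(\psi(f(x))-\psi(f'(x))\big)$. Then $\|w\|_\rho\le2c_\Delta$, and $\ip{w}{g}_\rho\le0$ because $f$ decodes $g$. By Assumption~\ref{asm} and Eq.~\eqref{eq:proj},
\[
\E(f)-\E(f')=\ip{w}{\psi}_\rho=\ip{w}{g^*}_\rho\le\ip{w}{g^*-g}_\rho\le2c_\Delta\|g-g^*\|_\rho .
\]
Take the supremum over $f'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We have $\ip{\psi(y)}{V\hat g(x)}_\HY=\sum_i\alpha_i(x)\Delta(y,y_i)$, so $\hat f$ decodes $\hat g$. Put $c_i=\sum_j[(\K+n\la I)^{-1}]_{ij}\,\psi(y_j)$. As $\K$ is symmetric, $\hat g=\sum_ik(x_i,\cdot)c_i\in\G$, and the definition of the $c_i$ reads $\hat g(x_i)+n\la c_i=\psi(y_i)$. By Eq.~\eqref{eq:reproducing},
\[
\ip{\psi-\hat g}{u}_n=\la\sum_{i=1}^n\ip{c_i}{u(x_i)}_\HY=\la\ip{\hat g}{u}_\G .\qedhere
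\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $G$ and $U$ be the operators of $g$ and $u$. Define $B:\HX\oplus\HY\to\HY$ by $B(h,c)=Gh+tc$, so that $\|B\|\le|t|+\|g\|_\G$. For all $x$ and $y$,
\[
\ip{t\psi(y)+g(x)}{u(x)}_\HY=\ip{B(\varphi(x),\psi(y))}{U\varphi(x)}_\HY=\ip{\zeta(x,y)}{B^*U}_\HS .
\]
The sample mean and the expectation of the last expression differ by at most $\eps\|B^*U\|_\HS\le\eps\|B\|\,\|u\|_\G$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:oracle}]
Put
\[
u=\hat g-g,\qquad \mu=\la+\eps,\qquad N=\big(\|u\|_n^2+\mu\|u\|_\G^2\big)^{1/2}.
\]
Then $\sqrt\mu\,\|u\|_\G\le N$. Also $\|u\|_\rho\le N$, since Lemma~\ref{lem:sampling} with $t=0$ gives $\|u\|_\rho^2\le\|u\|_n^2+\eps\|u\|_\G^2$. As $\la\le\mu$,
\begin{align*}
\frac\la\mu N^2\le\|u\|_n^2+\la\|u\|_\G^2
&=\ip{\psi-g}{u}_n-\la\ip{g}{u}_\G\\
&\le\ip{g^*-g}{u}_\rho+\mu\big(1+\|g\|_\G\big)\|u\|_\G\\
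&\le\Big(\|g-g^*\|_\rho+\sqrt\mu\,\big(1+\|g\|_\G\big)\Big)N .
\end{align*}
The equality is Eq.~\eqref{eq:normal} with $\hat g=g+u$. The second line uses Lemma~\ref{lem:sampling} for $\psi-g$, then Eq.~\eqref{eq:proj} and the Cauchy--Schwarz inequality. Hence $N$ is at most $\mu/\la=1+\eps/\la$ times the last bracket. The claim follows from $\|\hat g-g^*\|_\rho\le N+\|g-g^*\|_\rho$.
\end{proof}

\section{Learning Bounds}\label{app:prob}

\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
The function $F(t)=\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is increasing and convex on $[0,\infty)$. Let $s$ be a fixed vector of norm $a$, and let $\xi$ be centered with $\|\xi\|\le\beta$. The variable $T=a^2+\beta^2+2\ip{s}{\xi}$ is at least $\|s+\xi\|^2$. It lies in $[(a-\beta)^2,(a+\beta)^2]$, and its mean is the midpoint of this interval. Bounding $F$ by its chord gives
\[
\mathbb E\cosh\|s+\xi\|\le\mathbb E F(T)\le\tfrac12\big(\cosh(a-\beta)+\cosh(a+\beta)\big)=\cosh a\,\cosh\beta .
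\]
For $\theta>0$, apply this to $\theta\xi_1,\dots,\theta\xi_n$ in turn, conditioning on the earlier terms. We get
\[
\mathbb E\cosh\Big(\theta\,\Big\|\sum_{i=1}^n\xi_i\Big\|\Big)\le\cosh(\theta b)^n\le e^{n\theta^2b^2/2}.
\]
By Markov's inequality and $\cosh t\ge e^t/2$, the probability in the statement is at most $2e^{-n\theta r+n\theta^2b^2/2}$. Take $\theta=r/b^2$.
\end{proof}

\subsection{Universal Consistency}

\begin{proof}[Proof of Thm.~\ref{thm:universal}]
By Eq.~\eqref{eq:tail}, $\mathbb P(\eps_n>\la_n)\le2e^{-\sqrt n/(2b^2)}$, which is summable. By the Borel--Cantelli lemma, almost surely $\eps_n\le\la_n$ for all large $n$. On this event, Thms.~\ref{thm:comparison} and~\ref{thm:oracle} and $\la_n\to0$ give
\[
\limsup_{n\to\infty}\ \E(\hat f_n)-\E^*\le6c_\Delta\|g-g^*\|_\rho\qquad\text{for every }g\in\G .
\]
Since $\E(\hat f_n)\ge\E^*$, it remains to see that $\G$ is dense in $L^2(\rho_\X;\HY)$. The space $\G$ contains $h(\cdot)c$ for all $h\in\HX$ and $c\in\HY$, with operator $c\otimes h$. By universality, $\HX$ is dense in $C(\X)$, and hence in $L^2(\rho_\X)$. So the closure of $\G$ contains $\mathbf 1_A\,c$ for every Borel set $A$ and every $c$, and these functions span a dense subspace.
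\end{proof}

\subsection{Generalization Bound}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
By Eq.~\eqref{eq:tail} with $r=b\sqrt{2\tau/n}$, we have $\eps_n/\la\le b\sqrt{2\tau}$ with probability at least $1-2e^{-\tau}$. Thm.~\ref{thm:oracle} with $g=g^*$ gives
\[
\|\hat g-g^*\|_\rho\le\big(1+\|g^*\|_\G\big)\big(2+\eps_n/\la\big)^{3/2}\sqrt\la ,
\]
and Eq.~\eqref{eq:rate} follows from Thm.~\ref{thm:comparison}.

For $\tau\ge1$, the right side of Eq.~\eqref{eq:rate} is at most $c\,\tau^{3/4}n^{-1/4}\le c\,\tau^2n^{-1/4}$, where $c=2c_\Delta(1+\|g^*\|_\G)(2+b\sqrt2)^{3/2}$. For $\tau<1$ we have $1-8e^{-\tau}<0$, so the last assertion of the theorem holds trivially.
\end{proof}

\end{document}
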